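# Linear Convergence of the Weighted ℓ_p ADMM to the True Tensor under Dense Errors That Are Sparse at Each Scale

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Li, Chen and Xiao proposed an alternating direction method of multipliers (ADMM) for a nonconvex tensor robust principal component analysis model with a weighted $\ell_p$ penalty. Their main theorem asserts convergence to some KKT point. We give deterministic conditions under which the same iteration, with exactly solved subproblems, converges linearly to the true decomposition. The low-rank part must be incoherent, and the error support must be transversal to its tangent space with a margin set by the penalty growth factor $\eta$. The errors may have arbitrary signs and cover most entries, provided that few of them have any given order of magnitude. The parameters must be suitably chosen, and the penalty cap must be large or absent. For random impulse noise we obtain exact recovery from a spectral start, with probability tending to one, at every known rate below $1/\eta$. The zero start is covered under additional conditions. On some of these instances every model with an $\ell_1$ error term and a monotone rank penalty fails.

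**Keywords** Tensor robust principal component analysis · Nonconvex ADMM · $\ell_p$ penalty · Exact recovery · Linear convergence

**Mathematics Subject Classification** 15A69 · 65K05 · 90C26

## 1 Introduction

Images and videos are often stored as third-order tensors that have low rank apart from corrupted entries. Tensor robust principal component analysis (TRPCA) asks for the two summands of an observation $\mathcal X=\mathcal L_\star+\mathcal E_\star\in\mathbb R^{N_1\times N_2\times N_3}$, where $\mathcal L_\star$ has low tubal rank and the positions of the errors $\mathcal E_\star$ are unknown. Extending the matrix theory of Candès et al. [2], Lu et al. [14] studied the convex model

$$\min\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_{\ell_1}\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E. \tag{1.1}$$

It corrects a small constant fraction of randomly placed errors. For matrices, any fraction below one can be corrected if the error signs are random and symmetric [3, 6]. Without symmetry, (1.1) can fail as soon as the fraction exceeds one half.

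Li, Li, Chen and Xiao [11] replaced both terms by nonconvex ones:

$$\min\ \frac1{N_3}\sum_{l,i}\frac{e^\gamma\sigma_i(\hat{\mathbf L}_l)}{\gamma+\sigma_i(\hat{\mathbf L}_l)}+\lambda\sum_{i,j,l}\big(\mathcal W_{ijl}|\mathcal E_{ijl}|\big)^p\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E. \tag{1.2}$$

Here $0<p<1$, $\gamma>0$, the $\hat{\mathbf L}_l$ are the Fourier frontal slices, and the weights $\mathcal W=1/(|\mathcal E|+\epsilon)$ are recomputed at every iteration. Their ADMM multiplies the penalty $\beta_k$ by $\eta=1.1$ until it reaches a cap $\beta_{\max}$. Theorems 2 and 3 of [11] assert that the iterates converge to a KKT point.

This conclusion does not identify the limit, since the trivial decomposition $(\mathcal X,0)$ always satisfies the KKT conditions. Moreover, the argument in [11] uses both $\sum_k1/\beta_k<\infty$ and $\beta_k\le\beta_{\max}<\infty$, which no schedule satisfies. We do not rely on it.

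The general theory of nonconvex ADMM does not identify the limit either. Wang et al. [20] prove stationarity when the last block is smooth. Recently, Lin et al. [12] treated two nonsmooth prox-regular blocks with a large fixed penalty, under a subtransversality condition. Their conclusion is again a KKT point. Even for the convex matrix problem, the classical result for increasing penalties [13] requires $\sum_k1/\beta_k=\infty$.

Convergence to the true decomposition is known for other nonconvex algorithms. Netrapalli et al. [16] allow a fraction of order $1/(\mu r)$ of errors in each row and column, where $r$ is the rank and $\mu$ the incoherence. Tensor methods with bounds on the total error fraction appear in [5, 17]. Recent work also treats a nonconvex $\ell_1$ formulation [7] and $\ell_0$ alternating minimization [15].

We show that the iteration of [11] does not need the total error fraction to be small. Our contributions are as follows.

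(a) Theorem 1 proves linear convergence of the primal and dual iterates to a KKT triple whose primal part is $(\mathcal L_\star,\mathcal E_\star)$. It assumes incoherence, a transversal support, sparsity at each scale of magnitude, suitable parameters and a sufficiently accurate start. The error of the start may be much larger than the smallest corruptions.

(b) Theorem 2 gives the same conclusion from the zero start of [11], with smaller constants, if the largest errors are evenly spread or absent.

(c) Corollaries 1 and 2 verify the hypotheses for random errors in large dimension, for every fixed $p,\gamma,\epsilon$. For the impulse noise used in [11], a spectral start and $\eta=1.1$ allow 90% corruption. Proposition 1 shows that the $\ell_1$ models can fail in this range.

Unlike the statement in [11], these results make assumptions on the data, as any recovery theorem must. To our knowledge, they are the first exact recovery guarantees for a TRPCA algorithm that allow a majority of the entries to carry errors of one sign.

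Three ideas come from earlier work. Entrywise induction along decreasing thresholds is from [16]. The analysis of splitting methods by principal angles is as in [1]. The benefit of widely varying magnitudes is known in sparse vector recovery [4].

Section 2 fixes notation, and Sect. 3 describes the algorithm and its subproblems. Section 4 contains the convergence analysis. Section 5 treats random errors, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

For an $n_1\times n_2$ matrix $G$, let $\|G\|$, $\|G\|_F$ and $\|G\|_\infty$ be the spectral, Frobenius and maximum-entry norms. Put $n=\sqrt{n_1n_2}$ and

$$|G|_{op}=\|G\|/n,\qquad |G|_F=\|G\|_F/n .$$

Let $|G|_{ln}$ be the largest root mean square (RMS) of a row or column of $G$. Then

$$|G|_{op}\le|G|_F\le|G|_{ln}\le\|G\|_\infty .$$

The map $P_S$ keeps the entries in an index set $S$ and sets the others to zero. For a projection $P$ we write $P^\perp=I-P$. The pseudoinverse of $G$ is $G^+$.

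### 2.2 Review of the t-SVD

We identify a tensor $\mathcal X$ with its block circulant matrix $X=\operatorname{bcirc}(\mathcal X)$, so that $n_1=N_1N_3$ and $n_2=N_2N_3$. These matrices form a space $\mathcal C$. The singular values of $X$ are those of the Fourier slices of $\mathcal X$ [9]. Each tensor entry occurs $N_3$ times in $X$. Each row of $X$ lists one horizontal slice, and each column lists one lateral slice.

Throughout, $X=L_\star+E_\star$ with $L_\star,E_\star\in\mathcal C$, and $\Omega$ is the support of $E_\star$. Let $P_U,P_V$ project onto the column and row spaces of $L_\star$. The projection onto the tangent space $T$ is $P_TG=G-P_U^\perp GP_V^\perp$, and it preserves $\mathcal C$.

**Assumption 1** The matrix $L_\star$ has rank $\varrho\ge1$, its nonzero singular values are at least $\sigma n$, and

$$(P_U)_{ii}\le m/n_1,\qquad (P_V)_{jj}\le m/n_2\qquad\text{for all }i,j.$$

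For some $\theta>0$ and the penalty growth factor $\eta>1$,

$$\|P_\Omega P_TG\|_F\le\theta\|G\|_F\quad(G\in\mathcal C),\qquad \theta^2\eta<1. \tag{2.1}$$

Taking traces gives $\varrho\le m$. Suppose the tubal rank is $r$ and the horizontal slices of the two skinny t-SVD factors have squared norms at most $\mu r/N_1$ and $\mu r/N_2$. Then one may take $m=\mu rN_3$. Condition (2.1) holds for some $\eta>1$ exactly when no nonzero tangent tensor is supported on $\Omega$.

By the Cauchy–Schwarz inequality, the rows of $P_UG$ and the columns of $GP_V$ have RMS at most $\sqrt m|G|_{op}$, and

$$|P_TG|_{ln}\le|G|_{ln}+\sqrt m|G|_{op},\qquad \|P_TG\|_\infty\le2\sqrt m|G|_{ln}+m|G|_{op}. \tag{2.2}$$

We measure errors in the norm

$$\mathsf N(G)=|G|_{ln}+\sqrt m\,|G|_F .$$

It is monotone in the absolute values of the entries. It satisfies $\mathsf N(G)\le2\sqrt m|G|_{ln}$ and $\mathsf N(P_TG)\le2\mathsf N(G)$. Constants $C$ depend only on $p,\eta,\theta$.

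## 3 The TRPCA Model and Algorithm

### 3.1 Motivation

A better rank surrogate alone cannot cope with a majority of one-sided errors.

**Proposition 1** *Suppose that the sum of $|(L_\star)_{ij}|$ over the entries with $(L_\star)_{ij}(E_\star)_{ij}<0$ exceeds $\frac12\|L_\star\|_{\ell_1}$. Let $\lambda>0$, and let $\Psi$ be a real-valued penalty with $\Psi(sL_\star)\le\Psi(L_\star)$ for $0<s<1$. Then $L_\star$ is not a local minimizer of $\Psi(L)+\lambda\|X-L\|_{\ell_1}$.*

*Proof* Along $L=(1-s)L_\star$, the first term does not exceed $\Psi(L_\star)$. The right derivative of $\|E_\star+sL_\star\|_{\ell_1}$ at $s=0$ is $\|L_\star\|_{\ell_1}$ minus twice the stated sum, which is negative. □

Under $\ell_p$ thresholding at level $t$, an error much smaller than $t$ has little effect, and an error much larger than $t$ is almost entirely removed. We record this by the function

$$w(x)=\min\{|x|,|x|^{p-1}\},\qquad w(0)=0,$$

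applied entrywise. We call $E_\star$ *sparse at scale $t$* when $|w(E_\star/t)|_{ln}$ is small.

For example, suppose that for every $s>0$, at most a fraction $a$ of each row and column has magnitude in $(s,2s]$. Summing over dyadic intervals gives $|w(E_\star/t)|_{ln}^2\le Ca$ for all $t$. This places no bound on the total number of errors.

### 3.2 The Iteration

Let $\beta_{k+1}=\min\{\eta\beta_k,\beta_{\max}\}$, where $\beta_{\max}=\infty$ is allowed, and let $\eta_k=\beta_{k+1}/\beta_k$. With $M_k$ the multiplier, define

$$\varphi(x)=\frac{\gamma x}{\gamma+x},\qquad f(L)=\sum_i\varphi(\sigma_i(L)),\qquad Z_k=-\frac{M_k}{\beta_k},$$

$$\tau_k=\frac{e^\gamma}{\gamma\beta_k},\qquad \bar\lambda=\frac{\lambda\gamma}{e^\gamma\epsilon^p},\qquad t_k=(\bar\lambda\tau_k)^{1/(2-p)}.$$

Choosing $(\lambda,\beta_0)$ is equivalent to choosing $(t_0,\tau_0)$. Passing to block circulant matrices multiplies each term of the augmented Lagrangian by $N_3$. Hence Algorithm 2 of [11], without its stopping test, takes the following form.

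**Algorithm 1** Start from $L_0\in\mathcal C$ and $E_0=Z_0=0$. For $k\ge0$:

1. Put $B_k=X-L_k+Z_k$. Entrywise, choose
$$E_{k+1}\in\arg\min_x\ \tfrac12(x-B_k)^2+t_k^{2-p}(1+|E_k|/\epsilon)^{-p}|x|^p .$$
2. Put $A_k=X-E_{k+1}+Z_k$ and choose
$$L_{k+1}\in\arg\min_L\ \tfrac12\|L-A_k\|_F^2+\tau_kf(L).$$
3. Put $Z_{k+1}=(A_k-L_{k+1})/\eta_k$.

As in the analysis of [11], the minimizers are global. Ties may be broken arbitrarily within $\mathcal C$. In step 2 the minimum over $\mathcal C$ equals the minimum over all matrices, since both are the same sum of scalar minima over the singular values.

**Definition 1** A run *recovers* $(L_\star,E_\star)$ if the following hold.

(i) Every $E_k$ is supported in $\Omega$, and $\|L_k-L_\star\|_F+\|E_k-E_\star\|_F=O(1/\beta_k)$.

(ii) The triple $(L_k,E_k,M_k)$ converges R-linearly to $(L_\star,E_\star,M_\star)$, and $Y_\star=-\gamma e^{-\gamma}M_\star$ satisfies

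$$Y_\star\in\partial f(L_\star),\qquad P_\Omega Y_\star=W_\star. \tag{3.1}$$

Here $W_\star=p\bar\lambda(1+|E_\star|/\epsilon)^{-p}\operatorname{sgn}(E_\star)|E_\star|^{p-1}$ on $\Omega$, and $W_\star=0$ elsewhere.

(iii) The pair $(L_\star,E_\star)$ is a strict local minimizer of (1.2) with the limiting weights.

Conditions (3.1) imply the KKT conditions of [11, Theorem 2].

### 3.3 The Two Subproblems

**Lemma 1** *(a) Let $0<a\le t^{2-p}$, and let $x$ minimize $\frac12(x-y)^2+a|x|^p$. Then $|y-x|\le3t/2$. If $x\ne0$, then $y-x=pa\operatorname{sgn}(x)|x|^{p-1}$. If $a=t^{2-p}$ and $|y|\le t$, then $x=0$.*

*(b) Let $y\ge0$, and let $x\ge0$ minimize $\frac12(x-y)^2+\tau\varphi(x)$. Then $0\le y-x\le\sqrt{2\tau\gamma}$. If $x>0$, then $y-x=\tau\varphi'(x)$. If $y\le\min\{\tau/2,\sqrt{\tau\gamma}\}$, then $x=0$.*

*Proof* The two identities are first-order conditions.

For (a), compare $x$ with $x+t\operatorname{sgn}(y-x)$. Subadditivity of $|\cdot|^p$ gives $t|y-x|\le t^2/2+at^p\le3t^2/2$. The last claim holds because $s/2+t^{2-p}s^{p-1}>t$ for all $s>0$, as one sees separately for $s\le t$ and $s>t$.

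For (b), compare $x$ with $y$ and use that $\varphi$ is increasing with $0\le\varphi\le\gamma$. The last claim holds because $s/2+\tau\gamma/(\gamma+s)$ exceeds $\tau/2$ for $0<s\le\gamma$ and exceeds $\sqrt{\tau\gamma}$ for $s>\gamma$. □

Near $L_\star$, the update of $L$ is approximately the tangent projection.

**Lemma 2** *Let $\sqrt{\tau\gamma}\le\sigma n/6$ and $\|G\|\le\min\{\tau/2,\sqrt{\tau\gamma}\}$. Let $L$ minimize $\frac12\|L-L_\star-G\|_F^2+\tau f(L)$. Put*

$$D=L-L_\star,\qquad Q=D-P_TG,\qquad b=\frac{4\tau\gamma^2}{\sigma^2n^3},\qquad d=|D|_{ln}+\sqrt m|D|_{op}.$$

*Then $L$ has rank $\varrho$, and*

$$|Q|_{op}\le8|G|_{op}^2/\sigma+b,\qquad |Q|_F\le8|G|_{op}|G|_F/\sigma+\sqrt m\,b, \tag{3.2}$$

$$|Q|_{ln}\le2\big(|G|_{ln}+\sqrt m|G|_{op}\big)(|G|_{op}+b)/\sigma+\sqrt m|Q|_{op}, \tag{3.3}$$

$$\|D\|_\infty\le2\sqrt m\,d+2d^2/\sigma,\qquad \|P_T^\perp Q\|_F\le2|D|_{op}\|D\|_F/\sigma. \tag{3.4}$$

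*Proof* Put $A=L_\star+G$. By von Neumann's trace inequality, $A$ has an SVD $\sum_iy_iu_iv_i^T$ such that $L=\sum_ix_iu_iv_i^T$, where $x_i$ solves the problem of Lemma 1(b) for $y_i$. Weyl's inequality and that lemma give $x_i=0$ for $i>\varrho$. For $i\le\varrho$ they give $x_i\ge\sigma n/2$ and $0\le y_i-x_i\le nb$.

Let $A_\varrho$ be the rank-$\varrho$ truncation of $A$, with associated projections $P_{U'},P_{V'},P_{T'}$. In both the spectral and the Frobenius norm, $A_\varrho-L_\star$ is at most twice as large as $G$. Therefore

$$\|P_V-P_{V'}\|=\|P_VP_{V'}^\perp\|=\|L_\star^+(L_\star-A_\varrho)P_{V'}^\perp\|\le2|G|_{op}/\sigma,$$

and likewise for $U$. Since $A_\varrho=P_{T'}A$,

$$A_\varrho-L_\star-P_TG=(P_{T'}-P_T)G-P_{U'}^\perp(L_\star-A_\varrho)P_VP_{V'}^\perp .$$

In either norm, each term on the right is at most $4|G|_{op}/\sigma$ times the norm of $G$. Adding $L-A_\varrho$ proves (3.2).

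Write $L=AH$ with $H=\sum_{i\le\varrho}(x_i/y_i)v_iv_i^T$. Then $\|H-P_V\|\le2(|G|_{op}+b)/\sigma$ and

$$Q=P_U^\perp G(H-P_V)+P_UQ .$$

This gives (3.3) for rows, and columns are symmetric.

Finally, $L=LL^+L$ gives

$$P_T^\perp Q=P_T^\perp D=(P_U^\perp D)L^+(DP_V^\perp),\qquad \|L^+\|\le2/(\sigma n).$$

The rows of $P_U^\perp D$ and the columns of $DP_V^\perp$ have RMS at most $d$. Together with (2.2), this proves (3.4). □

## 4 Convergence Analysis of the Algorithm

Write

$$D_k=L_k-L_\star,\quad G_k=A_k-L_\star,\quad R_k=B_k-E_{k+1},\quad Q_k=D_{k+1}-P_TG_k .$$

The updates give

$$G_k=D_k+R_k=Z_k+E_\star-E_{k+1},\qquad \eta_kZ_{k+1}=G_k-D_{k+1}. \tag{4.1}$$

For a set $S\subset\Omega$ of tensor positions, define

$$J_{S,\xi}=\xi P_SP_T+P_S^\perp P_T^\perp,\qquad F_k^S=P_SR_k+P_S^\perp(E_\star-E_{k+1}).$$

By (4.1),

$$G_k=P_SD_k+P_S^\perp Z_k+F_k^S, \tag{4.2}$$

$$G_{k+1}=\eta_k^{-1}J_{S,\eta_k}G_k+(P_S-\eta_k^{-1}P_S^\perp)Q_k+F_{k+1}^S. \tag{4.3}$$

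We will use (4.3) with two choices of $S$. One keeps the entrywise error below the threshold $t_k$, and the other keeps spurious singular values at zero. We begin with the linear part.

**Lemma 3** *Let $1\le\xi\le\eta$, and let $\mathcal K=\ker P_S\cap\ker P_T\subset\mathcal C$. The map $J_{S,\xi}$ is the identity on $\mathcal K$ and preserves $\mathcal K^\perp$. On $\mathcal K^\perp$, its $j$th power has norm at most $Cq^j$ with respect to $\|\cdot\|_F$, where $q\in(0,1)$ depends only on $\theta,\eta$. Moreover,*

$$\mathsf N(J_{S,\eta}^jG)\le C(1+j)\mathsf N(G)\qquad(G\in\mathcal C). \tag{4.4}$$

*Proof* Two orthogonal projections split a Euclidean space into orthogonal invariant lines and planes [8]. Since $\theta<1$, the map $J_{S,\xi}$ vanishes on the lines in $\mathcal K^\perp$. On a plane with principal angle $\psi$, its matrix is

$$\cos\psi\begin{pmatrix}\xi\cos\psi&-\sin\psi\\ \xi\sin\psi&\cos\psi\end{pmatrix},\qquad 0\le\cos\psi\le\theta .$$

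The trace is $(1+\xi)\cos^2\psi$ and the determinant is $\xi\cos^2\psi$. Since $(1+\xi)^2\cos^2\psi<(1+\xi)^2/\xi\le4\xi$, both eigenvalues have modulus $\sqrt\xi\cos\psi\le\theta\sqrt\eta$. These matrices form a compact family, so the power bound holds for any fixed $q\in(\theta\sqrt\eta,1)$.

In particular, $|J_{S,\eta}^jG|_F\le C|G|_F$.

Now fix a row $i$, and let $P_i$ be the coordinate projection onto the part of $S$ in that row. Place a vector of the row space of $L_\star$ in row $i$, and its block cyclic shifts in the other rows of the same horizontal slice. The resulting matrix lies in $T\cap\mathcal C$. Hence (2.1) gives $\|P_iP_V\|\le\theta$, and the preceding argument shows that $\eta P_iP_V+P_i^\perp P_V^\perp$ has bounded powers.

Because $P_TG=GP_V+P_UGP_V^\perp$, row $i$ of $J_{S,\eta}G$ is the image of row $i$ of $G$ under this map, plus a vector of RMS at most $\eta\sqrt m|G|_F$. Summing these contributions over $j$ steps, and arguing in the same way for columns, proves (4.4). □

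Put

$$\zeta=\eta^{-1/(2-p)},\qquad c_1=\tfrac14\min\{1,\eta\zeta-1\},\qquad S_k=\{|E_\star|>c_1t_k\}.$$

Without a cap, $t_{k+1}=\zeta t_k$. Since $p<1$ we have $\eta\zeta>1$, so the entry threshold decreases more slowly than $1/\beta_k$.

**Lemma 4** *Let $\beta_{\max}=\infty$, and suppose $\|D_j\|_\infty\le c_1t_j$ for all $j\le k$. Then, for $j\le k$, we have $\|Z_j\|_\infty\le2t_j$, and $E_{j+1}$ is supported in $S_j$. Moreover,*

$$|F_j^{S_k}|\le Ct_j\sum_{i=j}^kw(E_\star/t_i)\ \text{ entrywise},\qquad \|F_j^\Omega\|_F\le C\tau_j\bar\lambda\Big(\sum_\Omega|E_\star|^{2p-2}\Big)^{1/2}. \tag{4.5}$$

*Proof* Lemma 1 gives $\|R_j\|_\infty\le3t_j/2$. Since $\eta Z_{j+1}=D_j-D_{j+1}+R_j$, the bound on $Z_j$ follows.

Consider an entry outside $S_k$. Suppose that $E_j=0$ and $|Z_j|\le t_j/2$ there, as is true for $j=0$. Then $|B_j|\le(2c_1+\frac12)t_j\le t_j$, so $E_{j+1}=0$ by Lemma 1. If $j<k$, then also

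$$|Z_{j+1}|=|Z_j+E_\star-D_{j+1}|/\eta\le(\tfrac12+2c_1)t_j/\eta\le t_{j+1}/2 .$$

By induction $E_{k+1}$ vanishes outside $S_k$. The same argument applies with any $j\le k$ in place of $k$.

By (4.1), $\|E_{j+1}-E_\star\|_\infty\le4t_j$. Where $|E_\star|\ge8t_j$, we thus have $|E_{j+1}|\ge|E_\star|/2$. Lemma 1 now gives

$$|R_j|\le Ct_j\min\{1,(t_j/|E_\star|)^{1-p}\}\qquad\text{on }\Omega .$$

As $F_j^\Omega=P_\Omega R_j$ and $t_j^{2-p}=\bar\lambda\tau_j$, the second bound in (4.5) follows.

For the first bound there are three cases. Outside $S_k$, we have $|F_j^{S_k}|=|E_\star|=t_jw(E_\star/t_j)$. On $S_j$, the last display is at most $Ct_jw(E_\star/t_j)$. Each remaining entry lies in $S_i\setminus S_{i-1}$ for some $j<i\le k$, and there $w(E_\star/t_i)\ge1/C$. □

We can now prove the main result.

**Theorem 1** *Let Assumption 1 hold. There is $c=c(p,\eta,\theta)>0$ with the following property. Suppose that*

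$$|w(E_\star/t)|_{ln}\le c/m\qquad(0<t\le t_0), \tag{H1}$$

$$nt_0\le\sqrt{\tau_0\gamma}\le\sigma n/6,\qquad \gamma\le c\,nt_0m^{-3/2}, \tag{H2}$$

$$\bar\lambda\Big(\sum_\Omega|E_\star|^{2p-2}\Big)^{1/2}\le c, \tag{H3}$$

$$\|L_0-L_\star\|_\infty\le ct_0/m. \tag{H4}$$

*Then there is $\bar\beta<\infty$, depending on the data and the parameters, such that every run of Algorithm 1 with $\beta_{\max}\in[\bar\beta,\infty]$ recovers $(L_\star,E_\star)$.*

*Proof* Let $\delta>0$ be sufficiently small in terms of $p,\eta,\theta$, and put $c=\delta^2$. First let $\beta_{\max}=\infty$. We prove by induction that

$$\|D_k\|_\infty\le c_1t_k,\qquad \mathsf N(G_k)\le\delta t_k/\sqrt m,\qquad \|G_k\|_F\le\delta\tau_k. \tag{4.6}$$

Apart from Lemma 4, the start enters only through

$$\|D_0\|_\infty\le c_1t_0,\qquad |D_0|_{ln}+|Z_0|_{ln}\le ct_0/m. \tag{4.7}$$

Assume (4.6) for all indices $j<k$.

*Step 1: the nonlinear terms.* The ratio $t_j^2/\tau_j$ decreases, so (H2) gives $nt_j\le\sqrt{\tau_j\gamma}$. Hence Lemma 2 applies to $G_j$ for $j<k$. By (H2), $t_0\le\sigma/6$, and the quantity $b=b_j$ of that lemma satisfies

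$$b_j\le\frac{\gamma}{9n}\eta^{-j}\le ct_jm^{-3/2},\qquad \sqrt m\,nb_j\le c\tau_j .$$

Thus $(|G_j|_{op}+b_j)/\sigma\le\delta\zeta^j$. From (3.2)–(3.4) we obtain

$$\mathsf N(Q_j)\le C\delta^2t_j/\sqrt m,\qquad \|Q_j\|_F\le C\delta^2\tau_j,\qquad \|P_T^\perp Q_j\|_F\le C\delta^2\zeta^j\tau_j. \tag{4.8}$$

For the last bound we used $\mathsf N(D_{j+1})\le C\delta t_j/\sqrt m$ and $\|D_{j+1}\|_F\le C\delta\tau_j$, which follow from the first two.

By (3.4), $\|D_{j+1}\|_\infty\le C\delta t_j\le c_1t_{j+1}$. Together with (4.7), this proves the first part of (4.6) at $k$. Lemma 4 is therefore available up to $k$.

*Step 2: the bound relative to $t_k$.* Use (4.3) with the single set $S=S_k$ at all earlier times. By (4.5) and (H1),

$$\mathsf N(F_j^{S_k})\le Cc(1+k-j)t_j/\sqrt m .$$

Also, (4.2) with $S=S_0$ and (4.7) give $\mathsf N(G_0)\le Cct_0/\sqrt m$. Unrolling (4.3) and using (4.4) and (4.8), we find

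$$\mathsf N(G_k)\le\frac{C\delta^2}{\sqrt m}\sum_{j=0}^k(1+k-j)^2\eta^{j-k}t_j\le\frac{C\delta^2t_k}{\sqrt m}\sum_{i\ge0}(1+i)^2(\eta\zeta)^{-i}.$$

The series converges, so the second part of (4.6) holds for small $\delta$.

*Step 3: the bound relative to $\tau_k$.* Now take $S=\Omega$ and put $g_j=G_j/\tau_j$. Then (4.3) reads

$$g_{j+1}=J_{\Omega,\eta_j}g_j+(\eta_jP_\Omega-P_\Omega^\perp)Q_j/\tau_j+F_{j+1}^\Omega/\tau_{j+1}. \tag{4.9}$$

Since (H2) implies $\tau_0\ge nt_0$, we have $\|g_0\|_F\le Cc$. By (4.5), (4.8) and (H3), the last two terms of (4.9) have norm at most $C\delta^2$.

Let $\Pi$ project onto $\mathcal K=\ker P_\Omega\cap\ker P_T$. Lemma 3 gives $\|\Pi^\perp g_k\|_F\le C\delta^2$. Because $F_{j+1}^\Omega$ is supported in $\Omega$,

$$\Pi g_{j+1}=\Pi g_j-\Pi P_T^\perp Q_j/\tau_j .$$

By (4.8), the norms of these increments sum to at most $C\delta^2$. Hence $\|g_k\|_F\le C\delta^2\le\delta$, which completes the induction.

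*Step 4: the multipliers and the cap.* Fix a large index $k_1$ and put $\bar\beta=\eta^{k_1}\beta_0$. For $\beta_{\max}\ge\bar\beta$, the preceding bounds hold through $k_1$. In this step, $O(\cdot)$ and $C'$ may depend on the data and parameters, but not on $k$, $k_1$ or $\beta_{\max}$.

For $L=\sum_{i\le\varrho}x_iu_iv_i^T$ of rank $\varrho$, put $\nabla(L)=\sum_{i\le\varrho}\varphi'(x_i)u_iv_i^T$, and write $\nabla_\star=\nabla(L_\star)$. Both $\nabla(L)$ and the tangent projection at $L$ are smooth on the manifold of rank-$\varrho$ matrices.

Since $\theta<1$, there is a unique $Y^0\in\mathcal K^\perp$ with

$$P_TY^0=\nabla_\star,\qquad P_\Omega Y^0=W_\star .$$

By (H2) and (H3), $\|Y^0\|_F\le C(\|\nabla_\star\|_F+\|W_\star\|_F)\le Cc$. Define

$$y_k=\Pi^\perp g_k-Y^0,\qquad h_k=(E_{k+1}-E_\star)/\tau_k,\qquad a_k=\|y_k\|_F+\|h_k\|_F .$$

By (4.1) and Steps 1–3, $a_{k_1}=O(1)$ and $\|y_{k_1}\|_F\le C\delta$.

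We show inductively for $k\ge k_1$ that $\|g_k\|_F\le\frac12$ and that $E_{k+1}$ is supported in $\Omega$. Suppose this holds through $k$. As $\tau_k$ is small, Lemma 2 applies, so $L_{k+1}$ has rank $\varrho$ and $D_{k+1}=O(\tau_k)$. By Lemma 1(b), the component of $G_k-D_{k+1}$ tangent at $L_{k+1}$ is $\tau_k\nabla(L_{k+1})$. Smoothness and (3.4) give

$$Q_k=-\tau_k\nabla_\star+O(\tau_k\|D_{k+1}\|_F).$$

Since $P_TG_k=\tau_k(\nabla_\star+P_Ty_k)$, it follows that

$$\|D_{k+1}\|_F\le2\tau_k\|y_k\|_F,\qquad Q_k/\tau_k=-\nabla_\star+O(\tau_ka_k). \tag{4.10}$$

Next, $B_{k+1}=E_\star+O(\tau_k)$, and $t_{k+1}/\tau_k$ is large when $k_1$ is large. By Lemma 1(a), $E_{k+2}$ vanishes outside $\Omega$ and is close to $E_\star$ on $\Omega$. Its first-order condition gives

$$F_{k+1}^\Omega/\tau_{k+1}=W_\star+O\big(\tau_k(\|h_k\|_F+\|h_{k+1}\|_F)\big).$$

By (4.1),

$$\tau_{k+1}h_{k+1}=P_\Omega(Z_{k+1}-D_{k+1})-F_{k+1}^\Omega,\qquad Z_{k+1}/\tau_{k+1}=g_k-D_{k+1}/\tau_k .$$

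As $P_\Omega g_k=W_\star+P_\Omega y_k$, we conclude that

$$\|h_{k+1}\|_F=O(\|y_k\|_F+\tau_k\|h_k\|_F). \tag{4.11}$$

For every $\xi$ we have $J_{\Omega,\xi}Y^0-(\xi P_\Omega-P_\Omega^\perp)\nabla_\star+W_\star=Y^0$. Subtracting this from (4.9) yields

$$y_{k+1}=J_{\Omega,\eta_k}y_k+O(\tau_ka_k),\qquad \Pi g_{k+1}-\Pi g_k=O(\tau_ka_k). \tag{4.12}$$

The factors $\eta_k$ equal $\eta$, then take at most one intermediate value, and then equal 1. By Lemma 3, a product of $j$ consecutive maps in (4.12) therefore has norm at most $Cq^j$ on $\mathcal K^\perp$. With (4.11), this gives, for $k_1\le l\le k+1$,

$$a_l\le C'q^{l-k_1}+C'\tau_{k_1}\sum_{j=k_1}^{l-1}q^{l-j}a_j .$$

The discrete Gronwall inequality gives $a_l\le C'[q(1+C'\tau_{k_1})]^{l-k_1}$. For large $k_1$, the ratio in brackets is at most $(1+q)/2$. Returning to (4.12),

$$\|g_{k+1}\|_F\le\|\Pi g_{k+1}\|_F+\|Y^0\|_F+\|y_{k+1}\|_F\le C\delta+O(\tau_{k_1})\le\tfrac12 .$$

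This closes the induction.

*Step 5: the limit.* The geometric decay of $a_k$, together with (4.10) and (4.12), proves (i). It also proves R-linear convergence of $L_k$, $E_k$ and $Z_k/\tau_k=-\gamma e^{-\gamma}M_k$. The last limit is $Y_\star=Y^0+\lim\Pi g_k$. It satisfies $P_TY_\star=\nabla_\star$, $P_\Omega Y_\star=W_\star$ and $\|Y_\star\|_F\le\frac12$.

The function $\varphi(|x|)+x^2/\gamma$ is convex, and $\varphi'(0)=1$. By the calculus of convex functions of singular values [10], $f+\|\cdot\|_F^2/\gamma$ is convex and

$$\partial f(L_\star)=\{Y:\ P_TY=\nabla_\star,\ \|P_T^\perp Y\|\le1\}.$$

This proves (ii). It also gives

$$f(L_\star+\Delta)-f(L_\star)\ge\langle Y_\star,\Delta\rangle+\tfrac12\|P_T^\perp\Delta\|_F-\|\Delta\|_F^2/\gamma .$$

Now replace $E_\star$ by $E_\star-\Delta$ in the term $\bar\lambda\sum(1+|E_\star|/\epsilon)^{-p}|E|^p$. For small $\Delta$, since $p<1$, this term changes by at least

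$$-\langle Y_\star,P_\Omega\Delta\rangle+\|P_\Omega^\perp\Delta\|_F-O(\|\Delta\|_F^2).$$

The total change is at least $\frac12(\|P_T^\perp\Delta\|_F+\|P_\Omega^\perp\Delta\|_F)-O(\|\Delta\|_F^2)$. The first expression is a norm on $\mathcal C$ because $\theta<1$. This proves (iii). □

**Remark 1** Condition (H1) permits a fraction of order $m^{-2}$ of errors at every dyadic scale. Given $t_0\le\sigma/6$, the choice $\tau_0=n^2t_0^2/\gamma$ gives $\bar\lambda=\gamma t_0^{-p}n^{-2}$. Then (H2) and (H3) hold for all sufficiently small $\gamma$, whatever the errors are. Section 5 shows that, for random errors, any fixed $\gamma$ works in large dimension.

We next treat the initialization used in [11].

**Theorem 2** *Let Assumption 1 hold with $\|L_\star\|_\infty\le1$. There are $t_0,\alpha>0$, depending only on $p,\eta,\theta,m,\sigma$, with the following property. Take $L_0=0$ and $\sqrt{\tau_0\gamma}=(1-\theta)\sigma n/6$. Suppose that (H3) holds, that $\gamma\le\alpha n$, and that*

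$$|w(E_\star/t)|_{ln}\le\alpha\qquad(0<t\le t_0).$$

*Let $\Lambda=\{|E_\star|>t_0\}$, and suppose that for some $\rho_0\in[0,\theta^2]$ the matrix $\Xi=\rho_0L_\star-P_\Lambda L_\star$ satisfies*

$$|\Xi|_{op}+|P_T\Xi|_{ln}\le\alpha. \tag{4.13}$$

*Then the conclusion of Theorem 1 holds. If $\Lambda$ is empty, (4.13) holds with $\rho_0=0$.*

*Proof* Define scalars by $d_0=1$, $z_0=0$ and

$$d_{k+1}=\rho_0d_k-\rho_0(1-\rho_0)z_k,\qquad \eta z_{k+1}=d_k+\rho_0z_k .$$

Direct expansion gives

$$d_{k+1}^2+\rho_0(1-\rho_0)\eta^2z_{k+1}^2=\rho_0\big(d_k^2+\rho_0(1-\rho_0)z_k^2\big),$$

so $|d_k|\le\theta$ for $k\ge1$. The recursion matrix has trace $\rho_0(1+1/\eta)$ and determinant $\rho_0/\eta$. As in Lemma 3, its spectral radius is at most $\theta/\sqrt\eta<1/\eta$. Hence $|d_k|+|z_k|\le C_0\eta^{-k}$, with $C_0=C_0(\theta,\eta)$.

Put $t_0=2C_0/c_1$, so that $|d_k|\le c_1t_k/2$ before the cap. Since $\eta^{-1}<\zeta<\eta^{-1/2}$, there is an index $k_0=k_0(p,\eta,\theta,m,\sigma)$ with

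$$2C_0\eta^{-k_0}\le ct_{k_0}/m,\qquad nt_{k_0}\le\sqrt{\tau_{k_0}\gamma}.$$

We take the cap beyond $k_0$. Write $o(1)$ for quantities that tend to zero with $\alpha$, uniformly over all admissible data. We claim that for $k\le k_0$,

$$\|D_k+d_kL_\star\|_\infty=o(1),\qquad |Z_k-z_k\Xi|_{ln}=o(1). \tag{4.14}$$

Both quantities vanish for $k=0$. Suppose (4.14) holds through some $k<k_0$. Then Lemma 4 applies and gives $|F_k^{S_k}|_{ln}=o(1)$.

The function $w(E_\star/t_0)$ is bounded below on $S_k\setminus\Lambda$, so this set occupies a fraction $o(1)$ of each row and column. Hence (4.2) gives, in the norm $|\cdot|_{ln}$,

$$G_k=-d_kP_\Lambda L_\star+z_kP_\Lambda^\perp\Xi+o(1)=-d_{k+1}L_\star+\eta z_{k+1}\Xi+o(1).$$

Here we used $P_\Lambda L_\star=\rho_0L_\star-\Xi$ and $P_\Lambda^\perp\Xi=\rho_0((1-\rho_0)L_\star+\Xi)$.

Thus $A_k=(1-d_{k+1})L_\star+G'$, where $|G'|_{ln}$ is bounded and, by (4.13) and (2.2), $|G'|_{op}+|P_TG'|_{ln}=o(1)$.

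Apply Lemma 2 to $(1-d_{k+1})L_\star$, with $(1-\theta)\sigma$ in place of $\sigma$. Its hypotheses hold for small $\alpha$, because $\sqrt{\tau_k\gamma}/n$ and $\tau_k/n$ are bounded below. Also $b\le\gamma/(9n)=o(1)$. The lemma gives $\|L_{k+1}-(1-d_{k+1})L_\star\|_\infty=o(1)$. The update of $Z$ then gives the second part of (4.14) at $k+1$.

For small $\alpha$, it follows that $\|D_k\|_\infty\le c_1t_k$ for all $k\le k_0$. Moreover, (4.7), (H1) and (H2) hold with index $k_0$ in place of 0. The proof of Theorem 1 now applies from $k_0$ on. □

## 5 Recovery from Random Corruptions

In this section $N_1=N_2\to\infty$, while $N_3,p,\gamma,\epsilon,\eta$ and $0<\rho<1/\eta$ are fixed. Choose $\theta$ with $\rho<\theta^2<1/\eta$. The tensor $\mathcal L_\star$ is deterministic and satisfies the bounds involving $m$ and $\sigma$ in Assumption 1. Independence refers to tensor entries, and "with high probability" means with probability tending to one.

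**Lemma 5** *Each of the following holds with high probability.*

*(a) If positions enter $\Omega$ independently with probabilities at most $\rho$, and $m\log n=o(n)$, then (2.1) holds.*

*(b) If $G\in\mathcal C$ has independent, centered, uniformly bounded entries, then $|G|_{op}=O(n^{-1/2})$ and $|P_TG|_{ln}=O(\sqrt{m\log n/n})$.*

*(c) Let the entries $x$ of $E_\star$ be independent, with $\mathbb E[|x|^{-v};x\ne0]=O(1)$ for a fixed $v>1-p$. Let $t_0=O(1)$, and let $\mathbb E\,w(x/t)^2\le a^2$ for $t\le t_0$. Then, for some $\iota=\iota(p,v)\in(0,\frac14]$,*

$$\Big(\sum_\Omega|E_\star|^{2p-2}\Big)^{1/2}\le n^{2-\iota},\qquad \sup_{t\le t_0}|w(E_\star/t)|_{ln}\le2a+n^{-1/5}.$$

*Proof* (a) By enlarging $\Omega$, we may assume that all probabilities equal $\rho$. On $\mathcal C$, the operator $P_TP_\Omega P_T$ is a sum of independent positive semidefinite operators of norm at most $2m/n$, and its mean is $\rho P_T$. Put $s=\theta^2/\rho>1$. The matrix Chernoff inequality [18, Theorem 1.1] bounds the failure probability by $n^2(e^{s-1}/s^s)^{\rho n/(2m)}$, which tends to zero.

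(b) Each frontal slice has spectral norm $O(\sqrt n)$ with high probability [19, Theorem 4.4.5], and $\|G\|$ is at most the sum of these $N_3$ norms. The entries in one row of $G$ are independent. By Hoeffding's inequality and a union bound, all inner products of rows of $G$ with a fixed orthonormal basis of the row space of $L_\star$ are $O(\sqrt{\log n})$. Now use $P_TG=GP_V+P_UGP_V^\perp$, and argue symmetrically for columns.

(c) We may assume $v\le2-2p$. Markov's inequality gives $\sum_\Omega|E_\star|^{-v}\le n^2\log n$ with high probability. The first quantity is then at most $(n^2\log n)^{(1-p)/v}$, which proves the first bound.

On this event every nonzero error has magnitude at least $n^{-O(1)}$. Below that level, $w(E_\star/t)$ decreases as $t$ decreases. Changing $t$ by a factor of at most two changes $w$ by a factor of at most two, so it suffices to consider $O(\log n)$ dyadic values of $t$. For these, apply Hoeffding's inequality with deviation $n^{-2/5}/4$ to the row and column averages of $w^2\in[0,1]$. □

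### 5.1 Impulse Noise

The image recovery experiments in [11] replace randomly chosen pixels by random values in $[0,1]$.

**Corollary 1** *There is $\chi=\chi(p)>0$ with the following property. Let $\mathcal L_\star$ have entries in $[0,1]$, with $m\le n^\chi$ and $\sigma\ge n^{-\chi}$. Replace each entry independently, with probability $\rho<1/\eta$, by a uniform value in $[0,1]$. Let $L_0$ be the result of step 2 of Algorithm 1, with parameter $\tau_0$, applied to*

$$\tilde X=(X-\rho/2)/(1-\rho),$$

*where the subtraction is entrywise. Then there are $\lambda,\beta_0$, depending only on $n,p,\gamma,\epsilon$, for which the conclusion of Theorem 1 holds with high probability.*

*Proof* Fix $v$ with $1-p<v<\min\{1,2-2p\}$. The nonzero part of each error has density at most one, so the moment in Lemma 5(c) is bounded. Since $w(x)^2\le|x|^{-v}$, we may take $a=O(t_0^{v/2})$ there.

Choose $t_0=n^{-\iota}$ and $\tau_0=n^2t_0^2/\gamma$. For small $\chi$ and large $n$, (H2) holds, and Lemma 5 gives (2.1) and (H1). The left side of (H3) is at most $\gamma n^{-(1-p)\iota}$, which tends to zero.

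The entries of $\tilde X-L_\star$ are independent, centered and bounded. By Lemma 5(b), Lemma 2 applies to this matrix and gives $\|L_0-L_\star\|_\infty\le n^{-1/2+O(\chi)}$. Since $\iota\le\frac14$, this implies (H4) for small $\chi$. □

If the entries of $\mathcal L_\star$ are at least $3/4$ and $\rho>2/3$, then each error is negative with probability at least $3\rho/4>1/2$. By Hoeffding's inequality, Proposition 1 applies with high probability. Thus, for $\eta=1.1$ and $2/3<\rho<10/11$, Algorithm 1 recovers such tensors, while (1.1) fails for every $\lambda$.

### 5.2 Additive Errors and the Zero Start

**Corollary 2** *Fix $m$ and $\sigma$, let $\|L_\star\|_\infty\le1$, and take $t_0,\tau_0,\alpha$ from Theorem 2. Let the errors be independent copies of a fixed random variable $x$ such that*

$$\mathbb P(x\ne0)\le\rho<1/\eta,\qquad \sup_{t\le t_0}\mathbb E\,w(x/t)^2\le\alpha^2/9,$$

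*and $\mathbb E[|x|^{-v};x\ne0]<\infty$ for some $v>1-p$. Then, with high probability, the conclusion of Theorem 1 holds for $L_0=0$.*

*Proof* Lemma 5(a) and (c) give (2.1) and the required sparsity at each scale. They also give (H3), because $\bar\lambda=O(n^{-2})$. With $\rho_0=\mathbb P(|x|>t_0)$, Lemma 5(b) gives (4.13). Finally $\gamma\le\alpha n$ for large $n$, so Theorem 2 applies. □

The conditions on the nonzero values hold, for sufficiently large $K$, in the following two cases.

- They are uniform on $[-K,0]$.
- They have arbitrary signs and log-uniform magnitudes in $[1/K,1]$.

If the errors are negative, occur with probability above one half, and the entries of $\mathcal L_\star$ lie in $[3/4,1]$, then Proposition 1 again excludes the $\ell_1$ models.

## 6 Concluding Remarks

Under the stated conditions, the weighted $\ell_p$ ADMM converges linearly to the true decomposition, and its multipliers converge to a KKT multiplier. This holds both without a cap and with a sufficiently large one. Some condition on the error values is unavoidable at these rates: if each entry is drawn from one of two constant tensors with equal probability, either tensor could be the clean one.

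The results have limits. For errors of a single magnitude, the fraction $m^{-2}$ is smaller than the fraction $1/(\mu r)$ allowed for matrices in [16]. The constants are not optimized, and the prescribed $\lambda$ and $\beta_0$ differ from the values tuned in [11]. We have not proved that the zero start succeeds for dense impulse noise.
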